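# Convergence Rates and Consistency Thresholds for Stochastic Neighbourhood Components Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Neighbourhood Components Analysis (SNCA) learns a distance metric from data in which states recur with random class labels. Its existing convergence theorem requires finitely many states, independent observations and optimal solutions confined to a compact set, and it supplies no rate. We allow the states to lie in any subset of $\mathbb R^d$ of diameter at most one. There are finitely many classes, each retaining probability at least $\gamma>0$ when any one state is removed. For $n$ independent observations and a search over matrices of squared Frobenius norm at most $t$, we prove that the sample objective has uniform error $O(\sqrt{e^t/(\gamma n)})$ with high probability, once $\gamma n$ exceeds a multiple of $\log n$. The constant depends on neither the dimension nor the number of states. When $t$ exceeds an absolute constant, $\gamma\le1/16$ and $e^t\le\gamma n$, no estimator improves this worst-case order, either for the optimal value or for the suboptimality of its solution. If the norm bound $t_n$ tends to infinity, the sample optimum converges to the unconstrained true optimum for every such distribution if and only if $t_n=O(\log n)$. For finitely many states, convergence needs no norm bound and holds for stationary ergodic data.

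**Keywords:** distance metric learning, stochastic data, sample average approximation, minimax rate, nearest neighbours

## 1 Introduction

A discrete-event simulation returns to the same states many times, and its randomness attaches different outcomes to each visit. To learn a distance metric from such data, Laidler et al. (2025) introduced Stochastic Neighbourhood Components Analysis (SNCA). The method predicts the class distribution at each state from the other states, and chooses a linear transformation to maximise the likelihood of those predictions. Their Theorem 1 shows that the sample optimum converges to the true optimum, provided that the true and sample solutions exist and remain in a common compact set.

That theorem leaves three questions open. The first is whether compactness is needed, since it can fail with only four states. The second is how much data is enough. The third concerns large state spaces. The wafer fabrication model of Laidler et al. has around 21,000 feasible states and is studied with 18,402 observations, so an argument which waits for every state to be well sampled says little about it.

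We answer these questions for bounded state spaces with finitely many classes, none of which is confined to one state. For finitely many states, compactness is unnecessary and independence can be relaxed to stationarity and ergodicity. Our main results treat independent observations on an arbitrary state space of diameter at most one. They show that searching matrices of squared Frobenius norm up to $t$ reduces the worst-case effective sample size from $n$ to $\gamma ne^{-t}$, where $\gamma$ is the smallest class probability left after deleting a state. Upper and lower bounds agree up to an absolute constant when $t$ is large, $\gamma\le 1/16$, and $\gamma n$ exceeds both $e^t$ and a multiple of $\log n$. We also identify exactly how quickly the search region may grow without losing consistency.

Section 2 reviews earlier work, and Section 3 sets out the framework and states the results. Section 4 presents the two examples behind the negative results, and Section 5 concludes. Proofs are given in the appendices.

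## 2 Related Work

### 2.1 Sample Average Approximation

To our knowledge, Theorem 1 of Laidler et al. (2025) is the only existing convergence result for SNCA. It applies a general consistency theorem for Sample Average Approximation (Shapiro et al. 2021, Theorem 5.3).

The SNCA objective averages the logarithm of a ratio of averages, and so resembles conditional stochastic optimisation. Hu et al. (2020) give sample sizes for such problems in terms of the parameter dimension and the Lipschitz constant of the outer function. Here the relevant Lipschitz constant of the logarithm is $e^t/\gamma$, whereas we obtain the factor $\sqrt{e^t/\gamma}$ with no dependence on dimension.

### 2.2 Distance Metric Learning and Softmax Averages

SNCA modifies the Neighbourhood Components Analysis of Goldberger et al. (2005). Cao et al. (2016) give generalisation bounds for metric learning with pairwise losses, which involve no normalisation over neighbours. Conn and Li (2019) prove an oracle inequality for selecting a bandwidth matrix in kernel regression by $K$-fold cross-validation. Hall (1987) shows how sensitive likelihood-based smoothing is to regions of low probability, and our examples exploit a related effect.

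Recent work studies softmax averages directly. Wang and Isola (2020) and Whiteley (2026) bound the distance of the contrastive population loss from its limit under infinitely many negative samples. Closest to our setting, Bohbot et al. (2026) prove convergence of softmax attention to its population limit, uniformly over a ball of queries, for a fixed attention matrix. Their bound has a dimension-dependent factor and an exponential factor which they do not claim to be sharp. Our bound is uniform over the learned matrix, is free of the dimension, and has a matching lower bound.

Our proofs use the PAC-Bayesian method with Gaussian perturbations, as developed for dimension-free bounds by Catoni and Giulini (2017). Removing the perturbation through an integral of the Laplacian is an idea used by Nakakita (2024) for logistic regression. The lower bound follows Le Cam's two-point method (Tsybakov 2009). The main additional ingredient is the localisation in Lemma 1, which removes all polynomial factors in $t$.

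## 3 Methodology

Let $\mathcal X\subset\mathbb R^d$ be a Borel set of diameter at most one. Any bounded state space can be rescaled to this form. Let $\mathcal Y$ be a finite set of classes, each of positive probability. The observations $(X_i,Y_i)$, $i=1,\dots,n$, have distribution $q$ on $\mathcal X\times\mathcal Y$ and empirical distribution $\hat q$. They are independent except in Theorem 1. Define

$$\gamma(q)=\min_{y\in\mathcal Y}\ \inf_{x\in\mathcal X}\ q(X\ne x,\ Y=y).$$

This is positive exactly when no class is concentrated on a single state. For finite $\mathcal X$, that is condition (4) of Laidler et al. (2025).

### 3.1 A Probabilistic Framework

Fix $1\le r\le d$. For $A\in\mathbb R^{r\times d}$, put

$$S^A(x,y)=\int \mathbf 1\{x'\ne x,\ y'=y\}\,e^{-\|A(x-x')\|^2}\,dq(x',y'),\qquad S^A(x)=\sum_y S^A(x,y),$$

$$p^A(y\mid x)=\frac{S^A(x,y)}{S^A(x)},\qquad G(A)=\int\log p^A(y\mid x)\,dq(x,y).$$

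When $\gamma(q)>0$, the function $G$ is finite and continuous. The sample objective $G_n$ is obtained by replacing $q$ with $\hat q$ throughout. We set $G_n\equiv-\infty$ if some observed class appears at only one state.

For finite $\mathcal X$, the objectives of Laidler et al. are $g=G-H(q_X)$ and $g_n=G_n-H(\hat q_X)$. The entropy terms do not involve $A$, and the second converges to the first, so we omit them.

For $t\in[0,\infty]$, let

$$\mathcal A_t=\{A:\|A\|_F^2\le t\},\qquad G^\star(t)=\sup_{\mathcal A_t}G,\qquad G_n^\star(t)=\sup_{\mathcal A_t}G_n.$$

We omit the argument when $t=\infty$. A matrix $\hat A\in\mathcal A_t$ is *$\zeta$-optimal in $\mathcal A_t$* if $G_n(\hat A)\ge G_n^\star(t)-\zeta$. Requiring $AA^\top$ to be diagonal changes none of these suprema, because it can be achieved by multiplying $A$ on the left by an orthogonal matrix.

### 3.2 Relationship to the Existing Guarantee

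The existing theorem assumes that $G$ attains its supremum. Consider the states $0,\frac14,\frac34,1$, equally likely, with class-1 probabilities $\frac14,\frac14,\frac34,\frac34$. The predictions tend to the true class distributions as $|A|\to\infty$, but differ from them at every finite $A$. There is therefore no maximiser.

Such solutions can be described by their neighbour weights. If $b_1,\dots,b_m$ are the states of positive probability, let

$$w_{lh}(A)=\frac{e^{-\|A(b_l-b_h)\|^2}}{\sum_{k\ne l}e^{-\|A(b_l-b_k)\|^2}},\qquad h\ne l,$$

and let $\mathcal W$ be the closure of the set of arrays $w(A)$. Since

$$p^A(y\mid b_l)=\frac{\sum_{h\ne l} q(b_h,y)w_{lh}}{\sum_{h\ne l} q(b_h)w_{lh}},$$

$G$ extends to a continuous function from the compact set $\mathcal W$ to $[-\infty,0]$. Its set of maximisers, $\mathcal W^\star$, is nonempty.

**Theorem 1** *Let $\mathcal X$ be finite, let $\gamma(q)>0$, and let the observations be stationary and ergodic. If $\hat A_n$ is $\zeta_n$-optimal in $\mathbb R^{r\times d}$ and $\zeta_n\to0$, then almost surely*

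$$G_n^\star\to G^\star,\qquad G(\hat A_n)\to G^\star,\qquad \operatorname{dist}\big(w(\hat A_n),\mathcal W^\star\big)\to0.$$

This contains the theorem of Laidler et al. If the $\hat A_n$ remain in a compact set, every limit point maximises $G$ by continuity, so their distance from the set of true solutions tends to zero. The proof is in Appendix A.1.

### 3.3 Convergence of Optimal Solutions

Theorem 1 still relies on every state being visited often. Our main result does not, and allows $q$ to be discrete, continuous or mixed.

**Theorem 2** *Let the observations be independent, with $\gamma(q)\ge\gamma>0$. For all $n\ge2$, $0\le t<\infty$ and $\lambda\ge1$, with probability at least $1-5e^{-\lambda}-2ne^{-\gamma n/16}$,*

$$\sup_{A\in\mathcal A_t}|G_n(A)-G(A)|\le\varepsilon_n:=205\sqrt{\frac{\lambda e^t}{\gamma n}}.$$

*On this event, $|G_n^\star(t)-G^\star(t)|\le\varepsilon_n$, and every $\zeta$-optimal $\hat A$ in $\mathcal A_t$ satisfies $G^\star(t)-G(\hat A)\le2\varepsilon_n+\zeta$.*

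The bound does not involve $d$, $r$, the number of states or the smallest state probability. Appendices A.2 and A.3 give the proof. The next result, proved in Appendix A.4, shows that no other use of the data achieves a better order.

**Theorem 3** *There is an absolute constant $t_0$ with the following property. Let $t_0\le t<\infty$, $0<\gamma\le1/16$ and $n\ge1$, and put*

$$\varepsilon=\frac1{640}\min\left\{1,\sqrt{\frac{e^t}{\gamma n}}\right\}.$$

*There are two distributions $q_\pm$, on five collinear states and two classes, with $\gamma(q_\pm)\ge\gamma$, such that for any estimators $\hat G\in\mathbb R$ and $\hat A\in\mathcal A_t$ based on $n$ independent observations,*

$$\max_{q\in\{q_\pm\}}\mathbb P_q\big(|\hat G-G^\star(t)|\ge\varepsilon\big)\ge\tfrac13,\qquad \max_{q\in\{q_\pm\}}\mathbb P_q\big(G^\star(t)-G(\hat A)\ge\varepsilon\big)\ge\tfrac13.$$

Thus, for $t\ge t_0$, $\gamma\le1/16$, and $\gamma n$ above both $e^t$ and a sufficiently large multiple of $\log n$, the minimax rate for both tasks is $\sqrt{e^t/(\gamma n)}$. SNCA over $\mathcal A_t$ attains it.

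### 3.4 Growth of the Search Region

To reach the unconstrained optimum, we let $t=t_n\to\infty$. For fixed $\gamma\le1/16$ and finite $t_n$, Theorems 2 and 3 show that $G_n^\star(t_n)-G^\star(t_n)\to0$ in probability, *uniformly* over distributions with $\gamma(q)\ge\gamma$, if and only if $ne^{-t_n}\to\infty$. For a fixed distribution, the threshold is higher.

**Theorem 4** *Let the observations be independent, let $d$ be fixed, and let $t_n\in[0,\infty]$ be deterministic with $t_n\to\infty$.*

*(i) If $t_n=O(\log n)$, then for every $q$ with $\gamma(q)>0$ and every $\kappa>0$,*

$$\sup_{A\in\mathcal A_{t_n}}|G_n(A)-G(A)|=O(n^{\kappa-1/2})\quad\text{almost surely}.$$

*Hence $G_n^\star(t_n)\to G^\star$ and $G(\hat A_n)\to G^\star$ almost surely, whenever $\hat A_n$ is $\zeta_n$-optimal in $\mathcal A_{t_n}$ and $\zeta_n\to0$.*

*(ii) If $\limsup t_n/\log n=\infty$, there is a distribution with countably many collinear states, two classes and $\gamma(q)>0$ for which*

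$$\limsup_{n\to\infty}\mathbb P\big(G_n^\star(t_n)>G^\star+0.1\big)>0.$$

Part (ii) includes the unconstrained method, $t_n=\infty$, so the finiteness of $\mathcal X$ in Theorem 1 cannot be dropped. In part (i), suppose also that $\limsup_{\|A\|\to\infty}G(A)<G^\star$. Then the $\hat A_n$ are almost surely bounded, and so approach the set of true solutions. Appendix A.5 contains the proof.

## 4 Examples

Both examples lie in $[0,1]$, which we identify with a segment of the first coordinate axis. The objective then depends on $A$ only through $u=\|Ae_1\|^2$, and $\mathcal A_t$ corresponds to $0\le u\le t$.

### 4.1 A Five-State System

For $\theta\in[5/2,7/2]$, $\gamma\le1/16$ and large $t$, put $\delta=t^{-2}$ and define $q_\theta$ by the following probabilities.

| State | Class 0 | Class 1 |
|---|---|---|
| $b_1=0$ | $0$ | $h=\frac12-\frac12e^{-t}-e^{-t/2}$ |
| $b_2=\delta$ | $(\frac12-2\gamma\theta)e^{-t}$ | $2\gamma\theta e^{-t}$ |
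| $b_3=2^{-1/2}$ | $e^{-t/2}$ | $0$ |
| $b_4=1-\delta$ | $\frac14-\gamma$ | $\gamma$ |
| $b_5=1$ | $\frac14-\gamma$ | $\gamma$ |

The last two rows ensure that $\gamma(q_\theta)\ge\gamma$. When $u$ is near $t$, the rare state $b_2$ has a substantial influence on the prediction at the common state $b_1$. Whether this helps depends on $\theta$, which must be learned from about $\gamma ne^{-t}$ observations. The state $b_3$ lowers the objective between $u=t/2$ and $u=t$, so an estimator cannot compromise between the two.

### 4.2 An Accumulating Sequence of States

Suppose that $\limsup t_n/\log n=\infty$. We define states $b_k$ with probability $1/n_k$ and equally likely classes, starting from $b_1=1$ and $n_1=200$. For $k\ge2$, choose $n_k\ge2kn_{k-1}$ such that:

- $t_{n_k}\ge u_k:=3\log(n_k)/b_{k-1}^2$;
- with probability at least $1-1/k$, a sample of size $n_k$ contains each of $b_1,\dots,b_{k-1}$, with a class-1 proportion in $[1/4,3/4]$ at each.

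The second requirement involves only probabilities already chosen, and holds for all large $n_k$. Set $b_k=u_k^{-1/2}$. These states have total probability $w\le0.01$. The remainder is placed at $b_0=0$, where class 1 has probability $3/4$.

Under the true distribution, every metric predicts $1/2$ at $b_0$. In a sample of size $n_k$, however, the few observations at $b_k$ may happen to reproduce the proportion $3/4$. The search region is large enough for SNCA to rely on them alone.

### 4.3 Discussion

Both examples depend on a common state having a rare neighbour, and a bound on $\|A\|_F$ limits the influence of such neighbours. In the original units, with diameter $D$, Theorem 2 suggests comparing $D^2\|A\|_F^2$ with $\log(\gamma n)$.

The results have limitations. Theorems 2–4 require bounded states and independent observations. We have not optimised the constants or computed $t_0$. The uniform bounds apply to the output of any algorithm searching $\mathcal A_t$, but the optimality statements require a nearly global maximiser, which a local search need not find. All results concern the SNCA objective, and we make no claim about the accuracy of a subsequent nearest neighbour classifier.

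## 5 Conclusion

We have extended the convergence theorem for SNCA in three ways, assuming that no class is confined to one state. For finitely many states, it holds without compactness and for stationary ergodic data. For independent data on a bounded state space, it has a dimension-free rate, which is minimax optimal in the range given in Section 3.3. In the same setting, a growing search region is consistent for every distribution precisely when its squared radius is $O(\log n)$. Sharp rates for dependent sample paths and unbounded queues remain open.

## Appendix A.1. Proof of Theorem 1

Let $\epsilon_n=\max|\log(\hat q(b_l,y)/q(b_l,y))|$, where the maximum is over cells of positive probability. Almost surely no other cell is ever observed, and $\epsilon_n\to0$ by the ergodic theorem.

Replacing $q$ by $\hat q$ changes each $S^A$ by a factor in $[e^{-\epsilon_n},e^{\epsilon_n}]$, whatever the value of $A$. It therefore changes each $\log p^A$ by at most $2\epsilon_n$. The functions $R=-G$ and $R_n=-G_n$ are sums of nonnegative terms, so for all $A$,

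$$R_n(A)\le e^{\epsilon_n}\{R(A)+2\epsilon_n\},\qquad R(A)\le e^{\epsilon_n}\{R_n(A)+2\epsilon_n\}.$$

Since $\inf R\le R(0)\le\log(1/\gamma(q))<\infty$, taking infima gives $\inf R_n\to\inf R$. Furthermore,

$$R(\hat A_n)\le e^{\epsilon_n}\{\inf R_n+\zeta_n+2\epsilon_n\}\to\inf R.$$

By continuity on $\mathcal W$, every limit point of $w(\hat A_n)$ lies in $\mathcal W^\star$. Compactness of $\mathcal W$ gives the last assertion. ∎

## Appendix A.2. Two Dimension-Free Bounds

We use the following standard inequalities (Boucheron et al. 2013).

- **Bounded differences.** If changing one of $n$ independent arguments changes $V$ by at most $c$, then $\mathbb P(V>\mathbb EV+c\sqrt{n\lambda/2})\le e^{-\lambda}$.
- **Sums in $[0,1]$.** A sum of independent $[0,1]$-valued variables with mean $N$ falls below $N-\sqrt{2N\lambda}$ with probability at most $e^{-\lambda}$. The same bound holds for exceeding $N+\sqrt{2N\lambda}+\lambda/3$. For $0<\tau\le1$, the sum differs from $N$ by more than $\tau N$ with probability at most $2e^{-N\tau^2/3}$.
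- **Variational inequality.** For probability measures $\rho$ and $\pi$,

$$\int\phi\,d\rho\le D_{\rm KL}(\rho\|\pi)+\log\int e^\phi\,d\pi. \tag{1}$$

Let $Z_1,\dots,Z_k$ be independent copies of $Z$. Combining (1) with Markov's inequality gives the PAC-Bayesian bound: for fixed $\phi$ and $\pi$, with probability at least $1-e^{-\lambda}$, simultaneously for all $\rho$,

$$\int\sum_{j=1}^k\phi(\theta,Z_j)\,d\rho\le k\int\log\mathbb E e^{\phi(\theta,Z)}\,d\rho+D_{\rm KL}(\rho\|\pi)+\lambda. \tag{2}$$

Write $\mathcal M_t=\{M\succeq0:\operatorname{tr}M\le t\}$, which contains $A^\top A$ for every $A\in\mathcal A_t$. Put $f_M(z)=e^{-z^\top Mz}$. For $M\in\mathcal M_t$ and $\|z\|\le1$, we have $e^{-t}\le f_M(z)\le1$. We write $\nu f$ for $\int f\,d\nu$.

**Lemma 1** *Let $\nu$ be a distribution on the unit ball of $\mathbb R^d$, and $\nu_k$ the empirical distribution of $k\ge1$ independent draws. For $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,*

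$$\sup_{M\in\mathcal M_t}\left|\log\frac{\nu_kf_M}{\nu f_M}\right|\le30\sqrt{\frac{\lambda e^t}{k}}.$$

*Proof.* For $M\in\mathcal M_t$, define $s\in[0,t]$ by $\nu f_M=e^{s-t}$. The difficult matrices are those with small $s$. We first show that they all lie near one matrix of rank one.

*Step 1: localisation.* Let $\Sigma=\int zz^\top d\nu$, and let $v$ be a leading unit eigenvector. As $\operatorname{tr}\Sigma\le1$, all other eigenvalues are at most $1/2$, so $\Sigma\preceq(I+vv^\top)/2$. Put $b=v^\top Mv$. Jensen's inequality gives

$$t-s\le\operatorname{tr}(M\Sigma)\le(t+b)/2,\qquad\text{so}\qquad t-b\le2s.$$

Let $a=Mv/\sqrt b$, with $a=0$ if $b=0$, and let $M'=M-aa^\top$. The Cauchy–Schwarz inequality gives $M'\succeq0$. Also $\langle a,v\rangle=\sqrt b$ and $b\le\|a\|^2\le t$. Therefore

$$\|M'\|_F\le\operatorname{tr}M'\le t-b\le2s,\qquad \|a-\sqrt t\,v\|^2\le2t-2\sqrt{tb}\le2(t-b)\le4s.$$

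On pairs $\theta=(\theta_1,\theta_2)\in\mathbb R^d\times\mathbb R^{d\times d}$, define the Gaussian measures

$$\rho_M=N(a,I/4)\otimes N(M',I),\qquad \pi=N(\sqrt t\,v,I/4)\otimes N(0,I).$$

The measure $\pi$ depends on neither $M$ nor the sample, and

$$D_{\rm KL}(\rho_M\|\pi)=2\|a-\sqrt t\,v\|^2+\tfrac12\|M'\|_F^2\le8s+2s^2\le10e^{s/2}.$$

*Step 2: an exact representation.* Let $c_z=(1-\|z\|^2/2)^{-1}\in[1,2]$, and set

$$F(\theta,z)=\Big(\sqrt{c_z}\,e^{-c_z\langle\theta_1,z\rangle^2}\Big)\Big(e^{-z^\top\theta_2z-\|z\|^4/2}\Big).$$

Under $\rho_M$, the two factors are independent. Since $1+c_z\|z\|^2/2=c_z$, a Gaussian integral shows that the first has mean $e^{-\langle a,z\rangle^2}$. It is also at most $\sqrt2$. The second has mean $e^{-z^\top M'z}$ and second moment $e^{\|z\|^4-2z^\top M'z}\le e\cdot e^{-z^\top M'z}$. Hence

$$\int F\,d\rho_M=f_M(z),\qquad \int F^2\,d\rho_M\le4f_M(z).$$

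*Step 3: concentration.* Fix $\eta\in(0,1/4]$. Apply (2) with $\phi=\log(1+\eta F)$ and with $\phi=-\eta F$. We use $x-x^2/2\le\log(1+x)\le x$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. With probability at least $1-2e^{-\lambda}$, for all $M$,

$$(1-2\eta)\nu_kf_M\le\nu f_M+\frac{11\lambda e^{s/2}}{k\eta},\qquad (1-2\eta)\nu f_M\le\nu_kf_M+\frac{11\lambda e^{s/2}}{k\eta}.$$

Put $Q=\nu_kf_M/\nu f_M$ and $\epsilon^2=\lambda e^t/k$. Dividing by $\nu f_M$ gives

$$(1-2\eta)Q\le1+\frac{11\epsilon^2e^{-s/2}}\eta,\qquad 1-2\eta\le Q+\frac{11\epsilon^2e^{-s/2}}\eta. \tag{3}$$

If $\epsilon\le1/20$, choose $\eta=2\epsilon$. Then $1-9.5\epsilon\le Q\le(1+5.5\epsilon)/(1-4\epsilon)$, so $|\log Q|\le19\epsilon$.

If $\epsilon>1/20$, choose $\eta=1/4$. The first inequality in (3) gives $Q\le2+88\epsilon^2$. Since $\nu_kf_M\ge e^{-t}$, we have $e^{-s}\le Q$, and the second inequality gives $1/2\le Q+44\epsilon^2\sqrt Q$. Thus $Q\ge\min\{1/4,(176\epsilon^2)^{-2}\}$. Each of $\log(2+88\epsilon^2)$, $\log4$ and $2\log(176\epsilon^2)$ is at most $30\epsilon$ in this range. ∎

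**Lemma 2** *Let $W_1,\dots,W_n$ be independent with distribution $P$ and empirical distribution $P_n$. Let $\nu_w$ be a distribution on the unit ball of $\mathbb R^d$, depending measurably on $w$, and put $\Psi_w(M)=\log\nu_wf_M$. Then*

$$\mathbb E\sup_{M\in\mathcal M_t}|(P_n-P)\Psi(M)|\le\frac{2t^2+7t+3}{\sqrt n}.$$

*Proof.* Regard $\Psi_w$ as a function on all of $\mathbb R^{d\times d}$. Its gradient is minus the mean of $zz^\top$ under an exponentially tilted version of $\nu_w$. Its Laplacian is the trace of the corresponding covariance. Hence $\|\nabla\Psi_w\|_F\le1$ and $0\le\Delta\Psi_w\le1$.

Let $T_u$ denote convolution with $N(0,uI)$. The heat equation gives $\Psi_w=T_1\Psi_w-\frac12\int_0^1T_u\Delta\Psi_w\,du$. Since $\Psi_w(0)=0$,

$$\Psi_w(M)=\int_0^1\langle M,T_1\nabla\Psi_w(sM)\rangle\,ds-\frac12\int_0^1\{T_u\Delta\Psi_w(M)-T_u\Delta\Psi_w(0)\}\,du. \tag{4}$$

Let $h_w(\theta)$ take values in a Euclidean unit ball, and put $V(\theta)=\|(P_n-P)h(\theta)\|$. Then $\mathbb EV(\theta)\le n^{-1/2}$. By bounded differences, $\sqrt n\,V(\theta)$ is stochastically dominated by $1+\sqrt{2E}$, where $E$ is standard exponential. Consequently $\mathbb Ee^{nV(\theta)^2/8}\le2e^{1/4}<e$. Jensen's inequality and (1) give, for $\|M\|_F\le t$,

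$$\frac n8\|(P_n-P)T_uh(M)\|^2\le\frac{t^2}{2u}+\log\int e^{nV^2/8}\,dN(0,uI).$$

The right side does not depend on $M$, and its expectation is at most $t^2/(2u)+1$. Therefore

$$\mathbb E\sup_{\|M\|_F\le t}\|(P_n-P)T_uh(M)\|\le\frac{2t/\sqrt u+3}{\sqrt n}.$$

Apply this in (4), with $h=\nabla\Psi$ and with $h=\Delta\Psi$. The resulting bound is $n^{-1/2}$ times

$$t(2t+3)+\int_0^1(2t/\sqrt u+3)\,du=2t^2+7t+3.\qquad∎$$

## Appendix A.3. Proof of Theorem 2

Put $\sigma=\sqrt{e^t/(\gamma n)}$. Define $\tilde G_n(A)=n^{-1}\sum_i\log p^A(Y_i\mid X_i)$, in which the predictions use the true distribution.

*Step 1: comparing $\tilde G_n$ with $G$.* With $M=A^\top A$,

$$\log p^A(y\mid x)=\log q(Y=y\mid X\ne x)+\log\nu_{x,y}f_M-\log\nu_xf_M.$$

Here $\nu_{x,y}$ is the law of $X-x$ given $\{X\ne x,Y=y\}$, and $\nu_x$ is its law given $\{X\ne x\}$.

Put $L=\log(1/\gamma)$. The first term lies in $[-L,0]$, and so has standard deviation at most $L/2$. Lemma 2 applies to the other two terms. The whole expression lies in $[-t-L,0]$. By bounded differences, with probability at least $1-e^{-\lambda}$,

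$$\sup_{\mathcal A_t}|\tilde G_n-G|\le\frac{L/2+2(2t^2+7t+3)+(t+L)\sqrt{\lambda/2}}{\sqrt n}. \tag{5}$$

We have $L\le\gamma^{-1/2}$, $t\le e^{t/2}$ and $2t^2+7t+3\le10e^{t/2}$. The right side of (5) is therefore at most $22\sigma\sqrt\lambda$.

*Step 2: one numerator or denominator.* Fix $i$ and condition on $(X_i,Y_i)=(x,y)$. Let $B$ be either $\{X\ne x,Y=y\}$ or $\{X\ne x\}$. Let $S$ be the corresponding quantity, $S^A(x,y)$ or $S^A(x)$. Let $\hat S$ be its empirical version, normalised by $n-1$; this normalisation cancels in $G_n$.

The number $k$ of observations in $B$ is binomial with mean $N=(n-1)q(B)\ge\gamma n/2$. Given $k$, their displacements from $x$ are independent with law $\nu$, equal to $\nu_{x,y}$ or $\nu_x$. Moreover,

$$\frac{\hat S}{S}=\frac kN\cdot\frac{\nu_kf_M}{\nu f_M}.$$

The event $\{k<N/2\}$ has probability at most $e^{-N/8}\le e^{-\gamma n/16}$. Define

$$\xi=\mathbf 1\{k\ge N/2\}\sup_{\mathcal A_t}|\log(\hat S/S)|,$$

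with $\xi=0$ when the indicator vanishes. For any $\ell\ge1$, with probability at least $1-2e^{-\ell}$,

$$1-\sqrt{2\ell/N}\le k/N\le\big(1+\sqrt{\ell/(2N)}\big)^2.$$

If also $k\ge N/2$, this implies $|\log(k/N)|\le2\sqrt{2\ell/N}\le4\sigma\sqrt\ell$. Lemma 1, with $k\ge\gamma n/4$, bounds the absolute logarithm of the other factor by $60\sigma\sqrt\ell$, except with probability $2e^{-\ell}$. Hence

$$\mathbb P(\xi>64\sigma\sqrt\ell)\le4e^{-\ell}.$$

This also holds trivially for $0<\ell<1$. Integrating gives $\mathbb E\exp\{\xi^2/(2(64\sigma)^2)\}\le4$.

*Step 3: averaging.* There are $2n$ variables $\xi$, two for each observation. By convexity, their average $\bar\xi$ satisfies the same exponential moment bound. Thus $\bar\xi\le64\sigma\sqrt{2\lambda}$ with probability at least $1-4e^{-\lambda}$.

Except with probability $2ne^{-\gamma n/16}$, all $2n$ indicators equal one. On the intersection of these events,

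$$\sup_{\mathcal A_t}|G_n-\tilde G_n|\le2\bar\xi\le182\sigma\sqrt\lambda.$$

Adding the bound from Step 1 proves the uniform estimate. The statements about $G_n^\star(t)$ and $\hat A$ follow directly. ∎

## Appendix A.4. Proof of Theorem 3

Use the distributions of Section 4.1, and write $G_\theta(u)$ for their objectives. All asymptotic notation refers to $t\to\infty$, uniformly in $u\in[0,t]$, $\theta\in[5/2,7/2]$ and $\gamma\in(0,1/16]$. In particular, $t_0$ will not depend on $n$ or $\gamma$. Put $\omega=e^{(u-t)/2}\in(0,1]$.

*Step 1: the objective.* Let $\alpha=e^{-u\delta^2}$ and $\beta=(1+e^{u(2\delta-\delta^2)})/2$, both of which are $1+o(1)$. Direct substitution gives

$$p^A(1\mid b_1)=4\gamma\,\frac{\beta+\alpha\theta\omega^2}{\beta+2\omega+\alpha\omega^2}. \tag{6}$$

At $b_2$ and $b_3$, each class has probability at least $3/16$ among the other states. Every log-prediction there is thus at most $t+2$ in magnitude, and these two states contribute $O(te^{-t/2})$.

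The states $b_4$ and $b_5$ share the class distribution $\mu=(1-4\gamma,4\gamma)$. By Gibbs' inequality, they contribute at most $-H(\mu)/2$. When $u\ge t/2$, each gives a fraction $1-o(1)$ of its neighbour weight to the other. Its predictions are then at least $(1-o(1))\mu$, and the joint contribution is $-H(\mu)/2+o(1)$.

With $c=h\log(4\gamma)-H(\mu)/2$, we obtain

$$G_\theta(u)\le c+\tfrac12\log\varphi_\theta(\omega)+o(1),\qquad \varphi_\theta(\omega)=\frac{1+\theta\omega^2}{(1+\omega)^2}, \tag{7}$$

with equality up to $o(1)$ for $u\ge t/2$.

*Step 2: dependence on $\theta$.* No denominator $S^A(x)$ depends on $\theta$. The predictions at $b_2$ do not depend on $\theta$ either, so that state contributes $O(te^{-t})$ to $\partial_\theta G_\theta$.

For $x\in\{b_3,b_4,b_5\}$, we have $|\partial_\theta S^A(x,y)|=2\gamma e^{-t}e^{-u(x-b_2)^2}$. Also, $S^A(x,y)$ is at least an absolute constant times $e^{-u(x-b_2)^2}$. For $y=1$, this follows from the term for $b_1$. For $y=0$, it follows from the term for a state in $\{b_4,b_5\}\setminus\{x\}$, which is closer to $x$ than $b_2$ is. These states therefore contribute $O(e^{-t})$. By (6),

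$$\partial_\theta G_\theta(u)=\frac{\omega^2}{2(1+\theta\omega^2)}+o(1). \tag{8}$$

*Step 3: two competing optima.* Let $I_0=\{u:\omega\le1/4\}$, $I_1=\{u:\omega\ge1/2\}$ and $V_j(\theta)=\max_{I_j}G_\theta$. The function $\varphi_\theta$ decreases up to $1/\theta\in(1/4,1/2)$ and increases afterwards. It is at most $5/6$ on $[1/4,1/2]$. Using (7), with the values $u=t/2$ and $u=t$ for the lower bounds, gives

$$V_0(\theta)=c+o(1),\qquad V_1(\theta)=c+\tfrac12\log\tfrac{1+\theta}4+o(1).$$

For large $t$, we also have $G_\theta<V_0(\theta)$ outside $I_0\cup I_1$. By continuity, $V_0(\theta_0)=V_1(\theta_0)$ for some $\theta_0=3+o(1)$.

By (8), for large $t$, we have $\partial_\theta G_\theta\ge1/16$ on $I_1$ and $|\partial_\theta G_\theta|\le1/32$ on $I_0$. Put

$$\theta_\pm=\theta_0\pm\tau,\qquad \tau=\tfrac1{10}\min\{1,\sqrt{e^t/(\gamma n)}\},\qquad q_\pm=q_{\theta_\pm}.$$

Under $q_+$, every $u\notin I_1$ is suboptimal by at least $\tau/32$. Under $q_-$, every $u\in I_1$ is suboptimal by at least $\tau/32$. The optimal values satisfy

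$$V_1(\theta_+)-V_0(\theta_-)\ge\tau/16-\tau/32=\tau/32.$$

*Step 4: indistinguishability.* The two distributions differ only at $b_2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$D_{\rm KL}(q_+\|q_-)\le(4\gamma\tau e^{-t})^2e^t\left(\frac1{5\gamma}+16\right)\le20\gamma\tau^2e^{-t}\le\frac1{5n}.$$

By Pinsker's inequality, the laws of the two samples are within $\sqrt{1/10}<1/3$ in total variation. Every test between them therefore errs with probability at least $1/3$ under one of them.

Apply this to the test which asks whether $\|\hat Ae_1\|^2\in I_1$, and to the test which asks which optimal value is closer to $\hat G$. By Step 3, an error in either test incurs a loss of at least $\tau/64=\varepsilon$. ∎

## Appendix A.5. Proof of Theorem 4

*Part (i).* We may assume that $\kappa<1/2$ and $t_n\le K\log n$. Partition $\mathcal X$ into finitely many Borel cells of diameter at most $\kappa/(2K)$.

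There is a constant $c>0$ such that $q((C\setminus\{x\})\times\{y\})$ is either zero or at least $c$, for every cell $C$, state $x$ and class $y$. Indeed, the restriction of $q$ to $C\times\{y\}$ is either carried by one point, or has total mass strictly greater than its largest atom.

If $x'$ and $x''$ share a cell and $A\in\mathcal A_{t_n}$, then

$$\big|\|A(x-x')\|^2-\|A(x-x'')\|^2\big|\le2t_n\|x'-x''\|\le\kappa\log n.$$

Comparing each kernel value with the integral over its own cell shows that, for fixed $x$, $y$ and $A$, the variable

$$\mathbf 1\{X\ne x,Y=y\}\,e^{-\|A(x-X)\|^2}/S^A(x,y)$$

lies in $[0,n^\kappa/c]$ almost surely. Its mean is one. An average of $n-1$ independent copies thus differs from one by more than $n^{\kappa-1/2}$ with probability at most $2e^{-cn^\kappa/6}$.

The same bound holds for any $M\in\mathcal M_{t_n}$ in place of $A^\top A$. Apply it, conditionally on $X_i=x$, to every $i\le n$, every class, and every point of a $1/n$-net of $\mathcal M_{t_n}$ in Frobenius norm. Such a net needs at most $(1+2nt_n)^{d^2}$ points, so the total failure probability is summable in $n$.

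The logarithms of the true and empirical kernel sums are 1-Lipschitz in $M$. By the Borel–Cantelli lemma, almost surely all the numerators have relative error $O(n^{\kappa-1/2})$, uniformly in $i$, $y$ and $A$. Summing over $y$ gives the same for the denominators. Hence

$$\sup_{\mathcal A_{t_n}}|G_n-\tilde G_n|=O(n^{\kappa-1/2}).$$

Taking $\lambda=2\log n$ in (5) gives $\sup_{\mathcal A_{t_n}}|\tilde G_n-G|=O(n^{-1/2}\log^2n)$ almost surely. This proves the uniform bound. The remaining assertions follow because $G^\star(t_n)\to G^\star$.

*Part (ii).* Use the distribution of Section 4.2, for which $\gamma(q)>0$. Every true prediction at $b_0$ equals $1/2$, and all other terms of $G$ are nonpositive. Hence

$$G^\star\le-(1-w)\log2.$$

Take $n=n_k$ and let $k\to\infty$. The empirical probability of $b_0$ converges in probability to $1-w$, and its class-1 proportion converges in probability to $3/4$. With probability tending to one:

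- no state $b_j$ with $j>k$ is observed, since the expected number of such observations is at most $1/(k+1)$;
- the class-1 proportions at $b_0,\dots,b_{k-1}$ all lie in $[1/5,4/5]$.

The two class counts at $b_k$ converge to independent Poisson variables with mean $1/2$. Thus $b_k$ has exactly three observations of class 1 and one of class 0, with probability tending to $e^{-1}/96$.

On the intersection of these events, evaluate the sample objective at $u=u_k\le t_{n_k}$. As neighbours of $b_0$, the observations at $b_k$ have total weight $4e^{-1}$. All other observations have total weight at most $n_ke^{-u_kb_{k-1}^2}=n_k^{-2}$. The class-1 prediction at $b_0$ is therefore $3/4+o(1)$.

Every prediction is an average of observed class proportions, and so is at least $1/5$. It follows that

$$G^\star_{n_k}(t_{n_k})\ge-(1-w)H(\tfrac34,\tfrac14)-w\log5-o_{\mathbb P}(1).$$

Since $w\le0.01$, we have $(1-w)\{\log2-H(\frac34,\frac14)\}-w\log5>0.11$. Consequently,

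$$\liminf_{k\to\infty}\mathbb P\big(G^\star_{n_k}(t_{n_k})>G^\star+0.1\big)\ge e^{-1}/96>0.\qquad∎$$
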